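\documentclass[12pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\rank}{rank}

\title[A short proof for latent geometry]{A short proof that latent space
geometry can be estimated from noisy distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lubold, Chandrasekhar and McCormick estimate the class, curvature and dimension
of a latent space from a noisy distance matrix. We give a short, self-contained
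proof of their main consistency theorem. Any curvature that passes their
eigenvalue test must be close to the true one, however it was computed. One
compactness argument therefore gives the curvature and the class together, for
all three geometries. We also treat their application to network cliques, and
show that it needs a condition on how the cliques are chosen.
\end{abstract}

\maketitle

\section{Introduction}

Networks of friends, firms or neurons are often modeled by placing the nodes in
an unobserved space and letting nearby nodes link more often \citep{HRH}. The
space may be flat, spherical or hyperbolic, and this choice affects which
networks the model can describe \citep{Krioukov,SAC}. \citet{LCM}, henceforth
LCM, let the data make the choice. Their main result, Theorem 1.1, says that a
consistent estimate of the distances among finitely many points yields consistent
estimates of the class, curvature and dimension of the
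space.\footnote{Numbered references to LCM follow the arXiv version.}

Their proof follows the stages of their algorithm. Curvature is estimated by
minimizing the size of an eigenvalue, as in \citet{Wilson}. The minimizer is shown
to converge under the true class, using the extremum estimation theory of
\citet{NM} and a Lipschitz bound that gives stochastic equicontinuity. Then each
of three hypothesis tests is shown to be consistent, and finally the tests are
combined. We know of no other proof. The closest later work studies different
estimators: \citet{WRM} use the medians of triangles, and \citet{KWH} use a strain
criterion that is smooth through zero curvature.

Our proof starts at the end of the algorithm. The curvature it returns has passed
a test, which says that a certain eigenvalue is almost nonnegative. At any limit
point of the returned curvatures that eigenvalue is nonnegative, so the true
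distances embed there. Only the true curvature has this property. Thus the
curvature estimate converges, and the class, which is its sign, is eventually
correct.

This paragraph of reasoning replaces the extremum estimation theorem, the
equicontinuity bound, the three power arguments and the combination step. It also
covers a case that LCM do not write out: a curved test run under the wrong class,
where the fitted curvature need not converge. Compactness arguments of this kind
go back to \citet{Wald}, and working with all parameter values that pass a test is
the idea behind the level set estimators of \citet{CHT}. Our contribution is to
see that it makes the staged analysis unnecessary. For the dimension we keep LCM's
use of Weyl's inequality.

The rest of this section states the results. Section \ref{sec:geom} gives the
embedding criterion, Section \ref{sec:test} discusses the tests and their tuning,
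and Section \ref{sec:graph} turns to graphs. Section \ref{sec:concl} concludes.
Appendix \ref{sec:proofs} contains the proofs, which use no result of LCM.

\subsection{The Noisy Distance Problem}

Let $\M^p(\kappa)$ be the $p$-dimensional hyperbolic space, Euclidean space or
sphere of curvature $\kappa$. Its \emph{class} is given by the sign of $\kappa$.
Fix $0<a\le b$ and put
\[
\Kc=[-b,-a]\cup\{0\}\cup[a,b].
\]
A matrix \emph{embeds} in $\M^p(\kappa)$ if it is the matrix of pairwise distances
of some points of that space.

\begin{ass}\label{ass:id}
The $K\times K$ matrix $D=(d_{ij})$ embeds in $\M^{p^\star}(\kappa^\star)$, where
$\kappa^\star\in\Kc$. If $D$ embeds in $\M^p(\kappa)$ with $\kappa\in\Kc$, then
$\kappa=\kappa^\star$ and $p\ge p^\star$.
\end{ass}

This is LCM's hypothesis that the points uniquely identify the space, with
$p^\star$ the least dimension (see their Section 1.1 and Proposition 3.2). It
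forces $K\ge2$ and $\Delta:=\max_{ij}d_{ij}>0$.

Let $J=I_K-1_K1_K^\top/K$. For a symmetric $K\times K$ matrix $X$ define
\[
W_\kappa(X)=\kappa^{-1}\cos(\sqrt\kappa\,X)\quad(\kappa\ne0),
\qquad
W_0(X)=-\tfrac12J(X\circ X)J .
\]
The cosine and the product $\circ$ act entrywise, and
$\cos(\sqrt\kappa\,x)=\cosh(\sqrt{-\kappa}\,x)$ for $\kappa<0$. All three tests use
the statistic
\[
g(\kappa,X)=
\begin{cases}
\text{the smallest eigenvalue of }W_\kappa(X), & \kappa\ge0,\\
\text{the second smallest eigenvalue of }W_\kappa(X), & \kappa<0,
\end{cases}
\]
where eigenvalues are counted with multiplicity. In this notation LCM's
Algorithm 1 reads as follows. Section \ref{sec:dict} gives the translation.

\begin{alg}\label{alg:main}
Input: a symmetric $K\times K$ matrix $\hat D_T$ and tuning parameters $b_T\le b$,
$\delta_T\ge0$ and $\epsilon_T>0$, which may be random.
\begin{enumerate}
\item Form one candidate curvature for each class. Put $\hat\kappa_E=0$, and let
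$\hat\kappa_H$ and $\hat\kappa_S$ minimize $|\kappa\,g(\kappa,\hat D_T)|$ over
$[-b,-a]$ and $[a,b_T]$ respectively. Omit $\hat\kappa_S$ if $b_T<a$.
\item A candidate $\kappa$ \emph{passes} if $g(\kappa,\hat D_T)>-\delta_T$.
\item Let $\hat\kappa$ be the first candidate that passes, in any fixed order, or
$0$ if none does. Let $\hat\M$ be its class.
\item Count the eigenvalues of $W_{\hat\kappa}(\hat D_T)$ of absolute value at
least $\epsilon_T$. Let $\hat p$ be this count minus $\mathbf 1\{\hat\kappa\ne0\}$.
\end{enumerate}
\end{alg}

Write $\M^\star$ for the true class, $\|\cdot\|$ for the Frobenius norm, and
$r_T=\|W_{\hat\kappa}(\hat D_T)-W_{\kappa^\star}(D)\|$.

\begin{thm}[LCM, Theorem 1.1]\label{thm:main}
Let Assumption \ref{ass:id} hold and let $\hat D_T\pto D$ as $T\to\infty$. Suppose
that Algorithm \ref{alg:main} is tuned so that
\begin{enumerate}
\item[(i)] $b_T\le(\pi/\Delta)^2+o_P(1)$;
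\item[(ii)] $\delta_T\pto0$, and the candidate of the true class passes with
probability tending to one.
\end{enumerate}
Then $\hat\kappa\pto\kappa^\star$, $\Pr(\hat\M\ne\M^\star)\to0$ and $r_T\pto0$. If
also
\begin{enumerate}
\item[(iii)] $\epsilon_T\pto0$ and $r_T/\epsilon_T\pto0$,
\end{enumerate}
then $\Pr(\hat p\ne p^\star)\to0$.
\end{thm}

Conditions (i), (ii) and (iii) are LCM's tuning rules, from their Appendix C,
Proposition 3.3 and Proposition 3.5. They do not restrict $D$ or $\hat D_T$, since
they can always be met (Section \ref{sec:tuning}).

\subsection{The Network Model}

Each of $n$ nodes has a location $z_i\in\M^{p^\star}(\kappa^\star)$ and an effect
$\nu_i\le0$. Given these, the edge indicators $G_{ij}$ are independent, with
\begin{equation}\label{eq:model}
\Pr(G_{ij}=1\mid z,\nu)=\exp\{\nu_i+\nu_j-d(z_i,z_j)\}.
\end{equation}
LCM's Algorithm 2 takes disjoint cliques $C_1,\dots,C_K$ of size $\ell$ and an
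estimate $\hat\gamma$ of the contribution of the effects. It applies Algorithm
\ref{alg:main} to the matrix $\hat D$ with zero diagonal and
\[
\hat d_{kk'}=\log(\hat\gamma/\hat P_{kk'}),\qquad
\hat P_{kk'}=\ell^{-2}\sum_{i\in C_k}\sum_{j\in C_{k'}}G_{ij}\qquad(k\ne k').
\]
We set an entry to zero if its logarithm is undefined.

\begin{ass}\label{ass:cliques}
There are points $\zeta_1,\dots,\zeta_K$ whose distance matrix $D$ satisfies
Assumption \ref{ass:id}, and a constant $\gamma>0$, such that as $n,\ell\to\infty$:
\begin{enumerate}
\item[(a)] $\rho:=\max_k\max_{i\in C_k}d(z_i,\zeta_k)\pto0$;
\item[(b)] $\hat\gamma\pto\gamma$, and
$w_k:=\ell^{-1}\sum_{i\in C_k}e^{\nu_i}\pto\sqrt\gamma$ for each $k$;
\item[(c)] given $z$, $\nu$ and the chosen cliques, the edges between different
cliques are independent with the probabilities in \eqref{eq:model}.
\end{enumerate}
\end{ass}

\begin{thm}[Geometry from cliques]\label{thm:cliques}
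Under Assumption \ref{ass:cliques}, $\hat D\pto D$. Hence Algorithm
\ref{alg:main}, tuned as in Theorem \ref{thm:main}, consistently estimates the
class, curvature and dimension.
\end{thm}

This is not LCM's Theorem 1.2 as printed. Their statement puts no condition on the
choice of cliques, and Section \ref{sec:graph} shows that it is false in that
generality. Assumption \ref{ass:cliques} spells out what their proof uses.

\section{Geometry and the Embedding Condition}\label{sec:geom}

\subsection{Model Spaces}

Let $Q$ be the dot product if $\kappa\ge0$, and let
$Q(x,y)=-x_0y_0+\sum_{m=1}^px_my_m$ if $\kappa<0$. We take $\M^p(0)=\R^p$. For
$\kappa\ne0$ we take $\M^p(\kappa)=\{x\in\R^{p+1}:Q(x,x)=1/\kappa\}$, keeping only
the sheet $x_0>0$ if $\kappa<0$. The distance between $x$ and $y$ is then the
unique $d\ge0$ with
\begin{equation}\label{eq:dist}
Q(x,y)=\kappa^{-1}\cos(\sqrt\kappa\,d)\quad\text{and}\quad\kappa d^2\le\pi^2 .
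\end{equation}

\subsection{One Criterion for Three Geometries}

The next lemma is classical. See \citet{Schoenberg}, \citet{BW} and \citet{TD},
and \citet[Theorem 4]{KWH} for a joint statement of the three cases. LCM quote a
version of it. We include a proof to keep the argument self-contained.

\begin{lem}\label{lem:embed}
Let $D$ be any symmetric nonnegative $K\times K$ matrix, $K\ge2$, with zero
diagonal and largest entry $\Delta$. Then $D$ embeds in $\M^p(\kappa)$ if and only
if
\[
\kappa\Delta^2\le\pi^2,\qquad g(\kappa,D)\ge0,\qquad
p\ge\rank W_\kappa(D)-\mathbf 1\{\kappa\ne0\}.
\]
\end{lem}

\section{Testing Geometry from Noisy Distances}\label{sec:test}

\subsection{Continuity}

Weyl's inequality \citep[Section 4.3]{HJ} says that the ordered eigenvalues of
symmetric matrices $A$ and $B$ satisfy
\begin{equation}\label{eq:weyl}
|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|\quad\text{for all }j.
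\end{equation}
Since $0$ is an isolated point of $\Kc$, the matrix $W_\kappa(X)$ is jointly
continuous in $\kappa\in\Kc$ and $X$. By \eqref{eq:weyl}, so is $g(\kappa,X)$.

\subsection{The Three Tests as One}\label{sec:dict}

LCM's Euclidean and spherical tests reject when the smallest eigenvalue of
$W_\kappa$ is too negative, which is step (2). In matching the rest of their
procedure we correct three slips.
\begin{itemize}
\item Their spherical objective is printed with $\lambda_1$. It must be the
smallest eigenvalue, as in the proof of their Proposition 3.2.
\item Their hyperbolic test rejects when the second largest eigenvalue is too
positive. It rests on the signature in their Lemma 2.1(3), which is that of
$-W_\kappa$ rather than $W_\kappa$. Applied to $-W_\kappa$, it is again step (2).
The least dimension in this case is the rank minus one.
\item Their Proposition 3.3 prints $1-o(1)$ for the probability of rejecting the
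true class. Its proof assumes $o(1)$, which is our condition (ii).
\end{itemize}
Each class may have its own threshold. The proof of Theorem \ref{thm:main} then
applies with $\delta_T$ the largest of the three.

\subsection{Choosing the Tuning Parameters}\label{sec:tuning}

Any threshold that vanishes more slowly than the noise will do. Let
$\hat\Delta_T$ be the largest entry of $\hat D_T$.

\begin{prop}\label{prop:tuning}
Let Assumption \ref{ass:id} hold, and let $\delta_T>0$ satisfy $\delta_T\pto0$ and
$\|\hat D_T-D\|/\delta_T\pto0$. Then \textup{(ii)} holds whenever
$\Pr(b_T\ge\kappa^\star)\to1$. In particular, \textup{(i)} and \textup{(ii)} both
hold for $b_T=\min\{b,(\pi/\hat\Delta_T)^2+\delta_T\}$.
\end{prop}

Every $o_P(1)$ sequence is $o_P(s_T)$ for some positive constants $s_T\to0$.
Applying this to $\|\hat D_T-D\|$ gives a valid $\delta_T$. The first part of
Theorem \ref{thm:main} then gives $r_T\pto0$, and so a valid $\epsilon_T$.

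Condition (i) keeps the search away from spheres too small to hold the points. It
holds with $b_T=b$ when $b\le(\pi/\Delta)^2$, and LCM choose $b=(\pi/\Delta)^2$.
It cannot be dropped, because the cosine is periodic.

\begin{example}[Octahedron]\label{ex:alias}
Let $D$ be the distance matrix of $\pm e_1,\pm e_2,\pm e_3$ on the unit sphere,
and let $[a,b]=[1,9]$. Assumption \ref{ass:id} holds with $\kappa^\star=1$ and
$p^\star=2$. If $\hat D_T=(1+1/T)D$ and $b_T=9$, then $\hat\kappa_S\to9$, so
$\hat\kappa$ is inconsistent.
\end{example}

\section{Estimating the Latent Space from Cliques}\label{sec:graph}

In proving their network theorem, LCM treat each clique as one point of an
identifying set, take $\hat\gamma$ to be consistent, and average the edges between
cliques. Parts (a), (b) and (c) of Assumption \ref{ass:cliques} justify these three
steps. Part (b) refers to the selected nodes, so $\gamma$ need not equal
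$(Ee^\nu)^2$. Part (c) holds, for instance, if the nodes are split into $K$ blocks
in advance and $C_k$ is chosen within block $k$ using only the edges inside that
block.

LCM's stated assumptions concern only the population. Effects and locations are
i.i.d., and the support of the location law contains an identifying set. Cliques
are also \emph{local}: given that $\ell$ specified nodes form a clique, their
diameter tends to zero in probability. None of this stops the chosen cliques from
all lying at one point.

\begin{example}[Coinciding cliques]\label{ex:cliques}
Let the locations be uniform on the six points of Example \ref{ex:alias}. Let
$\nu_i=0$ and take the exact value $\hat\gamma=1$. Then LCM's assumptions hold. Yet
whenever $n\ge6K\ell$ there are $K$ disjoint $\ell$-cliques for which $\hat D=0$
and $\hat p\ne p^\star$.
\end{example}

LCM also allow the location law to depend on $n$, and then no estimator can be
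consistent under their assumptions alone. Take $\nu_i=0$, put mass $1-n^{-2}$ on
one point of an identifying set, and spread the rest over the other points. With
probability at least $1-1/n$ all nodes coincide and the graph is complete. So
cliques are local, but in the limit the graph says nothing about the geometry.

\section{Conclusion}\label{sec:concl}

LCM's estimates of class and curvature are consistent because embedding is a closed
condition that holds at just one point of a compact set of curvatures. The proof
of Theorem \ref{thm:main} never uses the fact that the candidates are minimizers,
nor the order of the tests. It therefore also covers a grid search, a local
optimizer, or any rule for choosing among the candidates that pass, provided that
(i)--(iii) hold. For networks, we have not given a general rule for finding cliques
that satisfy Assumption \ref{ass:cliques}.

\appendix

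\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
The condition $\kappa\Delta^2\le\pi^2$ is necessary by \eqref{eq:dist}, so assume
it. Put $W=W_\kappa(D)$ and $q=p+\mathbf 1\{\kappa\ne0\}$. We first show that $D$
embeds in $\M^p(\kappa)$ if and only if $W$ is a Gram matrix, $W_{ij}=Q(x_i,x_j)$,
for some $x_1,\dots,x_K\in\R^q$.

Let $\kappa\ne0$. An embedding gives such vectors by \eqref{eq:dist}. Conversely,
such vectors have $Q(x_i,x_i)=1/\kappa$. If $\kappa<0$, they lie on one sheet
because $Q(x_i,x_j)=W_{ij}<0$, and after a common change of sign it is the sheet
$x_0>0$. By \eqref{eq:dist} their distances are the $d_{ij}$.

Let $\kappa=0$. Given an embedding, translate it so that $\sum_ix_i=0$, and expand
$d_{ij}^2=|x_i|^2+|x_j|^2-2Q(x_i,x_j)$. Multiplying by $J$ on both sides removes
the first two terms and fixes the third, so $W_{ij}=Q(x_i,x_j)$. Conversely, if
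this holds, then $v=e_i-e_j$ satisfies $Jv=v$ and so
$|x_i-x_j|^2=v^\top Wv=d_{ij}^2$.

Now suppose that $Q$ has $s$ positive and $t$ negative squares. Then $W$ is a Gram
matrix if and only if it has at most $s$ positive and at most $t$ negative
eigenvalues. For sufficiency, take a spectral decomposition
$W=\sum_m\lambda_mu_mu_m^\top$ and give $x_i$ the coordinates
$|\lambda_m|^{1/2}u_m(i)$ for $\lambda_m\ne0$, padded with zeros. For necessity,
$v\mapsto\sum_iv_ix_i$ maps a subspace on which $W$ is definite injectively to one
on which $Q$ is definite of the same sign.

If $\kappa\ge0$, then $(s,t)=(q,0)$. If $\kappa<0$, then $(s,t)=(q-1,1)$, and $W$
has a negative eigenvalue because its trace is $K/\kappa$. In both cases the
eigenvalue condition says that $g(\kappa,D)\ge0$ and $\rank W\le q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each asymptotic hypothesis and each conclusion says that some random sequence,
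possibly of indicators, tends to zero in probability. That happens if and only if
every subsequence has a further subsequence that tends to zero almost surely. So we
may assume that the hypotheses hold with almost sure convergence, and argue at a
fixed outcome.

\emph{Curvature and class.} By (ii), some candidate passes for all large $T$.
Therefore
\[
g(\hat\kappa,\hat D_T)>-\delta_T\qquad\text{and}\qquad\hat\kappa\le\max(b_T,0).
\]
Let $\kappa$ be a limit point of $\hat\kappa$ in the compact set $\Kc$. Continuity
of $g$ gives $g(\kappa,D)\ge0$, and (i) gives $\kappa\Delta^2\le\pi^2$. By Lemma
\ref{lem:embed}, $D$ embeds in $\M^p(\kappa)$ for some $p$, so $\kappa=\kappa^\star$
by Assumption \ref{ass:id}. Hence $\hat\kappa\to\kappa^\star$, and $r_T\to0$ by
continuity of $W$. Curvatures of different classes are at least $a$ apart, so
$\hat\M=\M^\star$ for large $T$.

\emph{Dimension.} By (iii), for large $T$ we have $r_T<\epsilon_T$, and every
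nonzero eigenvalue of $W_{\kappa^\star}(D)$ exceeds $2\epsilon_T$ in absolute value.
By \eqref{eq:weyl}, the count in step (4) then equals $\rank W_{\kappa^\star}(D)$.
So, for large $T$,
\[
\hat p=\rank W_{\kappa^\star}(D)-\mathbf 1\{\kappa^\star\ne0\}=p^\star,
\]
by Lemma \ref{lem:embed} and the minimality of $p^\star$.
\end{proof}

\subsection{Proofs for Section \ref{sec:tuning}}

\begin{proof}[Proof of Proposition \ref{prop:tuning}]
Since $W_{\kappa^\star}$ is smooth,
$\eta_T:=\|W_{\kappa^\star}(\hat D_T)-W_{\kappa^\star}(D)\|=o_P(\delta_T)$. Work on
the event $b_T\ge\kappa^\star$, and let $\tilde\kappa$ be the candidate of the true
class. It suffices to show that $g(\tilde\kappa,\hat D_T)\ge-(b/a)\eta_T$. Lemma
\ref{lem:embed} gives $g(\kappa^\star,D)\ge0$. If $\kappa^\star=0$ or $a=b$, then
$\tilde\kappa=\kappa^\star$ and \eqref{eq:weyl} gives the bound.

Otherwise $g(\kappa^\star,D)=0$. Indeed, if $\kappa^\star\Delta^2=\pi^2$, two of the
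points are antipodal and the Gram matrix is singular. If
$\kappa^\star\Delta^2<\pi^2$ and $g(\kappa^\star,D)>0$, both inequalities would
persist at nearby $\kappa\in\Kc$, and $D$ would embed at a second curvature. So the
definition of $\tilde\kappa$ and \eqref{eq:weyl} give
\[
a\,|g(\tilde\kappa,\hat D_T)|\le|\tilde\kappa\,g(\tilde\kappa,\hat D_T)|
\le|\kappa^\star g(\kappa^\star,\hat D_T)|\le b\,\eta_T .
\]
The last claim follows from
$\kappa^\star\le(\pi/\Delta)^2=(\pi/\hat\Delta_T)^2+o_P(\delta_T)$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:alias}]
The points $\pm e_1$ are at distance $\pi$ and have four distinct midpoints among
the other points. In a model space only antipodal pairs have more than one
midpoint, so every embedding has $\kappa=1$. As $W_1(D)$ has rank $3$, we get
$p^\star=2$.

Put $c=\cos(s\pi/2)$. The eigenvalues of $\cos(sD)$ are $2c(c+2)$, $2c(c-1)$ twice,
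and $2(1-c^2)$ three times. The smallest is zero exactly when $c\in\{0,1\}$, which
for $1<s<4$ means $s=3$. When $T>3$ and $\kappa\in[1,9]$, the number
$s=\sqrt\kappa\,(1+1/T)$ lies in $(1,4)$. Hence $\hat\kappa_S=9/(1+1/T)^2$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:cliques} and Section \ref{sec:graph}}

\begin{proof}[Proof of Theorem \ref{thm:cliques}]
Fix $k\ne k'$ and condition on $z$, $\nu$ and the cliques. By (c), $\hat P_{kk'}$
has variance at most $1/(4\ell^2)$. By (c) and the triangle inequality, its mean is
$w_kw_{k'}e^{-d_{kk'}}$ times a factor in $[e^{-2\rho},e^{2\rho}]$. Chebyshev's
inequality, (a) and (b) give $\hat P_{kk'}\pto\gamma e^{-d_{kk'}}>0$. Thus
$\hat d_{kk'}\pto d_{kk'}$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:cliques}]
The support is an identifying set by Example \ref{ex:alias}. To see that cliques
are local, consider the $6^\ell$ equally likely placements of $\ell$ nodes. The six
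constant placements always give a clique. At most $6\binom{\ell}{m}5^m$ placements
have exactly $m\ge1$ nodes away from a most occupied point. In such a placement
every node is at distance at least $\pi/2$ from at least $m$ others, so a clique
forms with probability at most $e^{-\pi m\ell/4}$. Given a clique, the probability
that its nodes do not all coincide is therefore at most
\[
\sum_{m\ge1}\binom{\ell}{m}5^me^{-\pi m\ell/4}=(1+5e^{-\pi\ell/4})^\ell-1\to0 .
\]

If $n\ge6K\ell$, some point carries at least $K\ell$ nodes, and all of them are
linked. Choosing the $K$ cliques among them gives $\hat D=0$. Since $W_\kappa(0)$
has rank $\mathbf 1\{\kappa\ne0\}$, we get $\hat p\le0<p^\star$.
\end{proof}

\end{document}
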